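# Optimal Mutation for the (1+λ) EA on OneMax: Rates, Operators and a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the (1+λ) EA should mutate in order to minimize its expected number of generations on OneMax. For all population sizes $2\le\lambda=e^{o(n)}$, we determine the best static mutation rate in $(0,1/2]$ and its runtime up to factors $1\pm o(1)$. This rate leaves $1/n$ when λ reaches the order $\ln n\ln\ln n$. For large populations it is asymptotic to $\gamma^*\ln(\lambda)/n$, where $\gamma^*\approx0.57$.

For the same range of λ, every unary unbiased algorithm with λ evaluations per generation needs at least $(1-o(1))(n\ln n/\lambda+n/\log_2\lambda)$ generations in expectation. The (1+λ) EA attains this bound with a static operator.

We also describe the best static unbiased operator in two ranges. For large $n$, flipping a single bit is exactly optimal up to $\lambda=(1\pm o(1))\sqrt{8\ln n}$, and not beyond. For $(\ln n)^{1+\varepsilon}\le\lambda\le n^{O(1)}$, the optimal number of flipped bits, divided by $\ln\lambda$, converges to an explicit distribution whose tail is a power law with exponent 2.

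**Keywords** Runtime Analysis; Populations; Mutation; Black-Box Complexity

## 1 Introduction

How strongly an evolutionary algorithm (EA) should mutate is one of the oldest questions in runtime analysis. For the (1+1) EA on linear functions, the rate $1/n$ is asymptotically optimal [Wit13]. With λ offspring per generation, the answer has been incomplete even on OneMax.

The order of the runtime of the (1+λ) EA with rate $1/n$ was found in [JJW05, DK15]. For rate $c/n$ with constant $c$, Gießen and Witt [GW17] obtained
$$(1\pm o(1))\left(\frac{e^c}{c}\cdot\frac{n\ln n}{\lambda}+\frac12\cdot\frac{n\ln\ln\lambda}{\ln\lambda}\right)$$
generations. The second term does not depend on $c$, so the formula cannot locate the best rate once that term dominates. In [GW18], the starting point of the present work, they showed for constant $c$ and λ that the sum of inverse drifts gives the runtime up to lower order terms. (Hwang and Witt [HW19] sharpened this for $\lambda=c=1$.) Evaluating the sum, they observed that the best rate grows with λ. The law behind this growth remained open.

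For growing λ, optimal runtimes were known up to constant factors. For $\lambda\le e^{\sqrt n}$, the best unary unbiased algorithm needs $\Theta(n\log n/\lambda+n/\log\lambda)$ generations, and fitness-dependent rates achieve this order [BLS14, LS20]. The coefficient of $n/\ln\lambda$ in [LS20] is $1/60$ in the lower bound and $3+e$ in the upper bound. Doerr, Gießen, Witt and Yang [DGWY19] reached the same order by self-adjustment. They also showed, for polynomial λ, that the static rate $\ln(\lambda)/(2n)$ gives $O(n/\log\lambda+n\log n/\sqrt\lambda)$.

Buzdalov and Doerr computed optimal dynamic rates [BD20] and optimal static operators [BD21] numerically. The latter turned out to be very irregular. They conjectured that one-bit flips are optimal up to a threshold on λ, which they guessed to be $\Theta(\log n)$.

We prove three results. The first two hold for all $2\le\lambda=e^{o(n)}$.

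**The speed limit (Theorem 6).** The best λ-parallel unary unbiased algorithm for OneMax needs
$$(1\pm o(1))\left(\frac{n\ln n}{\lambda}+\frac{n}{\log_2\lambda}\right)$$
generations in expectation. A static operator that does not depend on λ attains this bound, so no control of the mutation strength can improve its leading terms. Doerr and Lengler [DL17] proved the information-theoretic lower bound $n/\log_2(\lambda+1)-O(1)$ for all memory-restricted ranking-based (1+λ) algorithms with unknown optimum, including biased ones. For $\lambda=\omega(\ln n\ln\ln n)$, mutation and selection therefore meet even that bound asymptotically.

**The optimal static rate (Theorem 7).** Let $c_0>1$ solve $(1-1/c_0)e^{c_0}=\lambda/(2\ln n\ln\ln n)$. The best static rate $c^*/n\le1/2$ of standard bit mutation satisfies
$$c^*=(1\pm o(1))\max\{1,\min\{c_0,\gamma^*\ln\lambda\}\},$$
where $\gamma^*$ minimizes an explicit integral. We also determine the resulting runtime.

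**The optimal static operator (Theorems 11 and 14).** Let $(\ln n)^{1+\varepsilon}\le\lambda\le n^{O(1)}$, and let $k$ be the number of bits flipped by an optimal static unbiased operator. Then $k/\ln\lambda$ has an explicit limit law, which exceeds $y$ with probability asymptotic to $1/(4y\ln2)$. Heavy-tailed mutation was designed for leaving local optima [DLMN17], and heavy-tailed steps are order-optimal for blind search on the integers [DRWW10]. Here optimality on OneMax forces a heavy tail and determines its exponent. For small populations and large $n$, we show that the threshold conjectured in [BD21] is $(1\pm o(1))\sqrt{8\ln n}$.

The idea behind the speed limit is that mutation is reversible. The probability of an improvement equals the probability of the opposite deterioration times a ratio of binomial coefficients. This ratio limits every operator, and an operator comes close to the limit if the opposite deterioration is its typical effect.

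Section 2 introduces the algorithms and drift theorems, and Section 3 estimates the progress of a mutation. Section 4 proves the speed limit. Sections 5 and 6 treat optimal static rates and optimal static operators.

## 2 Preliminaries

### 2.1 Algorithm

We minimize $\text{OneMax}(z)=z_1+\dots+z_n$. A unary unbiased *operator* is given by a distribution $D$ on $\{0,\dots,n\}$, from which it draws the number of bits to flip [DDY20].

**Algorithm 1** (1+λ) EA with operator $D$

1. Choose $z\in\{0,1\}^n$ uniformly at random.
2. In each generation, create λ offspring independently. For each, draw a *strength* $k$ from $D$ and flip a uniformly random set of $k$ bits of $z$.
3. Replace $z$ by a best offspring unless it is worse than $z$, and repeat from step 2.

Standard bit mutation with rate $c/n$ is $D=\mathrm{Bin}(n,c/n)$, where we always assume $0<c\le n/2$. The operator $D_1$ flips exactly one bit. Fast mutation $D_{\rm fast}$ [DLMN17] draws $c\in\{1,\dots,\lfloor n/2\rfloor\}$ with probability proportional to $c^{-2}$, hence at least $1/(2c^2)$, and then uses rate $c/n$.

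The runtime $T$ is the number of generations until the optimum is created. We denote its expectation by $T(D)$, or by $T(c)$ for the static rate $c/n$.

A *λ-parallel unary unbiased algorithm* [BLS14] starts with a uniformly random point. In each generation it selects λ pairs, each consisting of an earlier point and a strength, and performs these mutations. The selection may depend on the entire history. Allowing λ initial points would change the optimal runtime by at most one.

A point with $i$ ones is on *level* $i$, and $x$ abbreviates $i/n$. The level of the EA after $t$ generations is $X_t$. If a mutation of strength $k$ flips $Z$ one-bits, its *gain* is $G=2Z-k$. We write $\Pr_k$ and $E_k$ when the strength is fixed. On level $i$, put $\pi_i(d)=\Pr(G\ge d)$. With $F(z)=1-(1-z)^\lambda$, the drift is
$$\Delta(i)=\sum_{d\ge1}F(\pi_i(d)).\tag{1}$$
Flipping the same positions in nested parents shows that $\pi_i(d)$ and $\Delta(i)$ are non-decreasing in $i$.

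Level $i$ is left with probability at least $F(D(1)x)$, and $1/F(z)\le1+1/(\lambda z)$. So the expected remaining time from any level up to $m$ is at most
$$m+\frac{nH_n}{\lambda D(1)},\tag{2}$$
where $H_n$ is the $n$-th harmonic number.

Throughout we write $L=\ln\lambda$ and, for $0<x<1/2$,
$$\theta=\theta(x)=\ln\frac{1-x}{x},\qquad\sigma=\sigma(x)=\frac1{(1-2x)\theta(x)}.$$
The function σ increases from 0 to ∞. We have $\theta\ge2(1-2x)$ and $\int_0^x\theta=\mathrm{Ent}(x)\ln2$, where Ent is the binary entropy in bits. We also put
$$\varphi(x,u)=xe^u+(1-x)e^{-u}-1.$$
Asymptotic statements refer to $n\to\infty$ along arbitrary sequences of admissible parameters. Implicit constants may depend on fixed quantities such as ε. Except in Theorem 14, we assume $\lambda\ge2$ and $L=o(n)$.

### 2.2 Drift Theorems

We use two standard results.

- *Additive drift* [HY01]. Suppose a bounded potential $g\ge0$ vanishes on the target and falls by at most $B$ per step in expectation. Then the expected hitting time is at least the expected initial potential divided by $B$.
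- *Variable drift* [Joh10], in the form used in [GW18]. If Δ is positive and non-decreasing, then $E(T\mid X_0)\le\sum_{i=1}^{X_0}1/\Delta(i)$.

The following variants are convenient for large populations.

**Lemma 1** *Let $(Y_t)$ be a non-increasing process in $[0,b]$, let $0<a<b$, and let τ be the first time with $Y_t\le a$. Let $h:[a,b]\to(0,\infty)$ be non-decreasing and put $g(y)=\int_a^{\max\{a,y\}}dz/h(z)$. The probability bounds below are assumed conditional on each history with $Y_t>a$.*

*(i) If $\Pr(Y_{t+1}\le\max\{a,Y_t-h(Y_t)\})\ge q$, then $E(\tau)\le(1+E(g(Y_0)))/q$.*

*(ii) Suppose that $h(y)/h(z)\le1+\kappa(y-z)$ for $a\le z\le y\le b$. Suppose also that for some $u\ge1/h(Y_t)$,*
$$\Pr(Y_t-Y_{t+1}>s)\le e^{-1-u(s-h(Y_t))}\quad\text{for all }s\ge0.$$
*Then $E(\tau)\ge E(g(Y_0))/(1+\kappa h(b))$.*

*Proof.* In (i), each occurrence of the event ends the process or lowers $g$ by at least 1. The expected wait for an occurrence is at most $1/q$.

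In (ii), write $h=h(Y_t)$. The progress $J=Y_t-Y_{t+1}$ is stochastically dominated by $h-1/u$ plus an exponential variable of mean $1/u$. So $E(J)\le h$ and $E(J^2)\le2h^2$. The potential $g$ falls by at most $(J+\kappa J^2/2)/h$, whose expectation is at most $1+\kappa h$. Additive drift gives the claim. □

## 3 Estimating the Progress

### 3.1 A single mutation

**Lemma 2** *(i) Fix $\delta>0$, let $n$ be large, and let $1\le d\le m\le(1/2-\delta)n$. A mutation of any strength, applied on a level $i\in[m,n-m]$, reaches level $m-d$ or $n-m+d$ with probability at most $e^{-\theta(m/n)d}$.*

*(ii) For $0<x<1/2$, $k\ge1$ and $d\ge0$,*
$$\Pr\nolimits_k(G\ge d)\le\exp\left(-\theta d-\frac{(d-(1-2x)k)^2}{2k}\right).$$

*(iii) For all $i$, $k$ and $s\ge0$, we have $\Pr_k(G\ge(2i-n)^++s)\le e^{-s^2/(2n)}$.*

*Proof.* (i) Let $P(i,j)$ be the probability of moving from level $i$ to level $j$ with strength $k$. Counting pairs at Hamming distance $k$ gives $\binom niP(i,j)=\binom njP(j,i)$. For $j=m-d$, the probability in question is therefore
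$$\frac{\binom nj}{\binom ni}\bigl(P(j,i)+P(j,n-i)\bigr)\le\frac{\binom nj}{\binom nm}\le\left(\frac m{n-m}\right)^d.$$
If $i=n/2$, the first inequality uses $\binom n{n/2}\ge2\binom nm$.

(ii) By [Hoe63, Theorem 4], the moment generating function of $G$ is at most that for sampling with replacement. For $s\ge-\theta$, Markov's inequality with parameter $\theta+s$ and Hoeffding's lemma give
$$\Pr\nolimits_k(G\ge d)\le e^{-(\theta+s)d}\bigl((1-x)e^s+xe^{-s}\bigr)^k\le e^{-(\theta+s)d+k(1-2x)s+ks^2/2}.$$
Choose $s=d/k-(1-2x)$.

(iii) This is Hoeffding's inequality, since $E_k(G)=k(2x-1)\le(2i-n)^+$. □

**Lemma 3** *Consider rate $c/n$ on a level $1\le i\le n/2$.*

*(i) Let $u>0$, $\alpha=cxe^u$, $\beta=c(1-x)e^{-u}$ and $\max\{2,c,\alpha\}\le N\le i/2$. Then*
$$\Pr(G\ge\alpha-\beta-1)\ge\frac{\exp\bigl(c\varphi(x,u)-u(\alpha-\beta+1)-5N^2/i\bigr)}{25N^2}.$$

*(ii) Let $x<1/2$, let $d\ge1$ be real, and let $c=\lceil(d+1)/(1-2x)\rceil\le i/2$. Then*
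$$\Pr(G\ge d)\ge\frac{e^{-\theta(d+3)-5c^2/i}}{25c^2}.$$

*Proof.* (i) It suffices to flip exactly $a=\lfloor\alpha\rfloor$ ones and $b=\lfloor\beta\rfloor$ zeros. We use $\binom ia\ge e^{-2a^2/i}i^a/a!$, its analogue for $\binom{n-i}b$, and $(1-c/n)^n\ge e^{-c-c^2/n}$. The probability is then at least
$$e^{-5N^2/i}\,e^{c\varphi(x,u)-u(a-b)}\cdot\frac{e^{-\alpha}\alpha^a}{a!}\cdot\frac{e^{-\beta}\beta^b}{b!}.$$
The last two factors are the largest point probabilities of Poisson variables with means at most $N$. Such a variable lies in $[0,2N]$ with probability at least $1/2$, so each factor is at least $1/(5N)$.

(ii) Take $u=\theta$ and $N=c$. Then $\varphi(x,u)=0$ and $\alpha-\beta=c(1-2x)\in[d+1,d+2]$. □

### 3.2 Close to the optimum

**Lemma 4** *Fix $0<\varepsilon<1$. Let $\lambda\to\infty$, $1\le c\le(1-\varepsilon)L$, $\gamma=c/L$ and $1/L\le\delta\le1/4$. Suppose that on the levels in $(\delta n/L,\delta n]$, each offspring uses rate $c/n$ with probability at least $\lambda^{-\varepsilon/4}$. Then the expected time spent on these levels is $O(1+\delta\ln(e/(\gamma\delta))\,n/L)$.*

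*Proof.* On this interval, $h(y)=\varepsilon L/(4\ln(n/(\gamma y)))$ lies in $[1,L/2]$ for large $n$. Put $d=\min\{i,\lceil h(i)\rceil\}\le2h(i)\le L$. An offspring flips $d$ ones and nothing else with probability at least
$$\lambda^{-\varepsilon/4}(cx/d)^d(1-c/n)^n\ge\lambda^{-\varepsilon/4}(\gamma x)^{2h(i)}e^{-c-o(L)}\ge\lambda^{-1+\varepsilon/4-o(1)}.$$
Apply Lemma 1(i) with $q=1/2$. □

For lower bounds on general algorithms we follow [LW12, LS20] and let $Y_t$ be the smallest distance from any point created so far to $\{0^n,1^n\}$.

**Lemma 5** *Let $\lambda\le n$, $a=n/\ln^3n$ and $E(T)<\infty$. Then*
$$E(T-\tau)\ge(1-o(1))\frac{n\ln n}{\lambda\rho}-\frac{E(\tau)}n$$
*in each of the following settings. Here τ is the first time with $Y_t\le a$ in (a), and with $X_t\le a$ in (b) and (c).*

*(a) Any λ-parallel unary unbiased algorithm, with $\rho=1$.*

*(b) The (1+λ) EA using possibly varying operators with $D(1)\le\rho_0$, with $\rho=\rho_0+1/\ln n$.*

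*(c) The (1+λ) EA with static rate $c/n$, where $1\le c\le2\ln n$, with $\rho=ce^{-c}$.*

*Proof.* Use the potential $H_m$ in state $m\le a$, and note that $H_m-H_{m-d}\le d/(m-d+1)\le d^2/m$. We claim that one offspring improves the potential by at most $(1+o(1))\rho/n$ in expectation.

In (a), Lemma 2(i) gives the bound $\sum_{d\ge1}(d^2/m)(m/(n-m))^d=(1+o(1))/n$.

For the EA on level $i$, strength 1 contributes exactly $1/n$. An improvement with strength $k\ge2$ requires $\lfloor k/2\rfloor+1$ flipped ones. By a union bound, uniformly for $k\ge2$ and $x\le1/8$,
$$E_k\bigl((H_i-H_{i-G})^+\bigr)\le k^22^kx^{\lfloor k/2\rfloor}/n=O(x/n).\tag{3}$$
This proves the claim in (b). In (c) we have $D(k)\le(2c)^{k-1}D(1)$. So the strengths $k\ge2$ together contribute $O(c^2x)D(1)/n=o(D(1)/n)$, and $D(1)=(1+o(1))ce^{-c}$.

With probability $1-o(1)$, the initial level lies in $(a,n-a)$. All parents used before time τ then lie in this interval too. By Lemma 2(i), each such generation reaches a state of at most $a/2$ with probability at most $2^{-a/2}$. Additive drift yields
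$$E(T-\tau)\ge(1-o(1))\frac{n\ln(a/2)}{\lambda\rho}\bigl(1-o(1)-E(\tau)2^{-a/2}\bigr).$$
Since $\rho\ge n^{-2}$, the lemma follows. □

## 4 Matching Lower and Upper Bounds for Arbitrary Mutation

**Theorem 6** *Let $2\le\lambda=e^{o(n)}$.*

*(i) On any function with a unique optimum, every λ-parallel unary unbiased algorithm has expected runtime at least*
$$(1-o(1))\left(\frac{n\ln n}\lambda+\frac n{\log_2\lambda}\right).$$

*(ii) On OneMax, the (1+λ) EA with the static operator $(1-q)D_1+qD_{\rm fast}$, where $q=1/\ln\ln n$, matches this bound up to a factor $1+o(1)$.*

*(iii) If the (1+λ) EA uses standard bit mutation and may choose its rate in each generation depending on the history, its best possible expected runtime on OneMax is*
$$(1\pm o(1))\left(\frac{en\ln n}\lambda+\frac n{\log_2\lambda}\right).$$

*Proof.* By symmetry the optimum is $0^n$. Standard bit mutation always has $D(1)\le1/e+o(1)$, and rate $1/n$ has $D(1)\ge1/e$. If $\lambda\le\sqrt{\ln n}$, the second terms are negligible, and the claims follow from Lemma 5 and (2). So let $\lambda>\sqrt{\ln n}$. Fix $0<\delta<1/4$ and put $b=\lfloor(1/2-\delta)n\rfloor$.

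*Lower bounds.* The process $\min\{Y_t,b\}$ starts in $b$ with probability $1-o(1)$. In a state $m>\delta n$, put $\theta=\theta(m/n)$. By Lemma 2(i), the progress exceeds $s$ with probability at most $\lambda e^{-\theta s}/(1-e^{-\theta})$. Thus Lemma 1(ii) applies with $u=\theta$, $h(y)=(L+C)/\theta(y/n)$ and $\kappa=O(1/n)$, where $C$ depends only on δ. The expected time to reach $\delta n$ is at least
$$(1-o(1))\frac nL\int_\delta^{1/2-\delta}\theta(x)\,dx.$$
The integral tends to $\ln2$ as $\delta\to0$. If $\lambda\le n$, Lemma 5 adds the first term of each bound. If $\lambda>n$, that term is negligible.

*Upper bounds.* For (iii), put $h(y)=(1-\delta)L/\theta(\min\{y,b\}/n)$. On a level $i\in(\delta n,b]$, use the rate from Lemma 3(ii) with $d=h(i)$. Above $b$, use the rate of level $b$. These rates have $c=O(L)$, so an offspring gains at least $h(i)$ with probability at least $\lambda^{-1+\delta-o(1)}$. By Lemma 1(i), reaching level $\delta n$ takes at most $(\ln2+O(\delta)+o(1))n/L$ generations in expectation.

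Then use $c=\lfloor L/2\rfloor$ down to level $\delta n/L$, and $c=1$ afterwards. By Lemma 4 and (2), this costs at most $O(1+\delta\ln(1/\delta)n/L)+enH_n/\lambda$. Letting $\delta\to0$ proves (iii).

The operator in (ii) chooses each of these rates with probability at least $q/(2c^2)=\Omega(L^{-3})=\lambda^{-o(1)}$. The same estimates therefore hold, and the last term becomes $nH_n/((1-q)\lambda)$. □

As $\delta\to0$, the rate used at a fixed relative distance $x$ approaches $\sigma(x)\ln(\lambda)/n$.

## 5 Optimal Static Mutation Rates

For $0<x\le1$ and $0<\gamma\le1$, define
$$v(x,\gamma)=\min_{u>0}\frac{1+\gamma\varphi(x,u)}u,\qquad K(\gamma)=\int_0^{1/2}\frac{dx}{v(x,\gamma)}.$$
We shall see that $Lv(x,\gamma)$ is the speed of the EA with $c=\gamma L$, and that $K$ has a unique minimizer $\gamma^*\in(0,1)$. Numerical integration gives $\gamma^*\approx0.57$ and $K(\gamma^*)\approx0.87$. No proof uses these decimal values.

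**Theorem 7** *Let $2\le\lambda=e^{o(n)}$. Define $c_0>1$ and $\gamma^\circ$ by*
$$\left(1-\frac1{c_0}\right)e^{c_0}=\frac{\lambda}{2\ln n\ln\ln n},\qquad\gamma^\circ=\min\left\{\gamma^*,\frac{c_0}{\ln\lambda}\right\}.$$
*Every minimizer $c^*$ of $T(c)$ over $(0,n/2]$ satisfies*
$$c^*=(1\pm o(1))\max\{1,\gamma^\circ\ln\lambda\},\qquad T(c^*)=(1\pm o(1))\left(\frac{en\ln n}\lambda+K(\gamma^\circ)\frac n{\ln\lambda}\right).$$

The proof needs some properties of $K$. It also needs a runtime formula accurate enough to detect the influence of $c$ where this influence is of lower order.

### 5.1 The runtime for a given rate

**Lemma 8** *The function $v$ is positive, continuous, concave in each argument and non-decreasing in $x$. With $\ell=\ln(e/(\gamma x))$,*
$$(1-\gamma)/\ell\le v(x,\gamma)\le(1+e)/\ell.\tag{4}$$
*The function $K$ is finite, continuous and strictly convex on $(0,1]$, and differentiable on $(0,1)$. Moreover, $\gamma K'(\gamma)$ tends to $-1/2$ as $\gamma\to0$ and to $\infty$ as $\gamma\to1$.*

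*Proof.* Write $\varphi'=\partial\varphi/\partial u$. The minimizing $u$ solves $\gamma(u\varphi'-\varphi)=1$. The left side increases from 0 to ∞ with positive derivative, so $u$ is unique and depends smoothly on $(x,\gamma)$. At this $u$ we have $v=\gamma\varphi'$ and $uv=1+\gamma\varphi>1-\gamma$. Concavity and monotonicity hold because $v$ is a minimum of functions that are affine in each argument and increasing in $x$.

For the upper bound in (4), insert $u=\ell$. For the lower bound, use $1+\gamma\varphi\ge1-\gamma$ if $u\le\ell$. If $u\ge\ell$, use $(1+\gamma\varphi)/u\ge\gamma xe^u/u\ge e/\ell$.

Differentiating at the minimizer gives
$$\gamma\frac{\partial}{\partial\gamma}\frac1v=-\frac{\gamma\varphi}{uv^2}=\frac1{uv^2}-\frac1v.\tag{5}$$
For $x<1/2$ this vanishes only if $u=\theta(x)$, hence for at most one γ. As $v$ is positive and concave, $1/v$ is strictly convex in γ. The absolute value of (5) is at most $\ell/(1-\gamma)^2$, so we may differentiate under the integral for $\gamma<1$.

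We have $|\gamma\varphi-v|=\gamma|\varphi-\varphi'|\le\gamma$. Thus (5) equals $-(1\pm O(\gamma/v))/(1+\gamma\varphi)$. As $\gamma\to0$, (4) shows that $\gamma\varphi\to0$ uniformly and that $\int_0^{1/2}(\gamma/v)\,dx\to0$. Hence $\gamma K'(\gamma)\to-1/2$.

Now take $\gamma=1$. Then $xe^u\le v+1\le5$ and $uv\ge2\sqrt{x(1-x)}$, so $1/v(x,1)=O(\ln(5/x)/\sqrt x)$ is integrable. Since $v(x,\gamma)\ge\gamma v(x,1)$, the function $K$ is finite and continuous at 1. Inserting $u=\theta/2$ shows $v(x,1)\le4\sqrt x/\theta$. Therefore $1/(uv^2)\ge\theta^2/(16x\ln(5/x))$ at $\gamma=1$, which is not integrable. Fatou's lemma and (5) give $K'(\gamma)\to\infty$ as $\gamma\to1$. □

In particular $\gamma^*$ exists and lies in $(0,1)$. For $\gamma\le1-\varepsilon$ and $\delta\le1/4$, (4) also gives $K(\gamma)=\Theta(\ln(e/\gamma))$ and
$$\int_0^\delta\frac{dx}{v(x,\gamma)}=O\left(\delta\ln\frac e{\gamma\delta}\right)=O\left(\delta\ln\frac e\delta\right)K(\gamma).\tag{6}$$

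**Theorem 9** *Fix $\varepsilon>0$. Let $\lambda\to\infty$, $L=o(n)$ and $1\le c\le(1-\varepsilon)L$. With $\eta=L^{-1/2}+(L/n)^{1/3}$,*
$$T(c)=(1\pm o(1))\frac{e^c}c\cdot\frac{n\ln n}\lambda+(1\pm O(\eta))\,K(c/L)\frac nL.$$

*Proof.* Put $\gamma=c/L$. If $\lambda>n$, then $nH_ne^{c+c^2/n}/\lambda=O(\eta n/L)$, so the first term can be absorbed into the error.

*Upper bound.* Let $\delta=\max\{1/L,\sqrt{L/n}\}$ and $M=(1-\eta)L$. On a level $i\in(\delta n,n/2]$, apply Lemma 3(i) with the $u$ that attains $v(x,c/M)$. Put $V=Mv(x,c/M)$. Then $\alpha-\beta=V$ and $c\varphi-uV=-M$. By (4) we may take $N=5L$, and $e^u=\alpha/(cx)\le5L^2$. Hence
$$\Pr(G\ge V-1)\ge\exp\left(-M-O\bigl(\ln L+L\sqrt{L/n}\bigr)\right)\ge e^{\eta L/2}/\lambda.$$
A generation thus gains at least $V-1$ with probability $1-O(\eta)$.

Since $L+c\varphi\ge\varepsilon L$ and $Lv(x,\gamma)=\Omega(L/\ln L)$, we have $V-1\ge(1-O(\eta))Lv(x,\gamma)$. Above level $\lfloor n/2\rfloor$ we use the estimate of that level. In expectation only $O(\sqrt n)$ such levels lie below $X_0$. Lemma 1(i) now bounds the expected time to reach $\delta n$ by $(1+O(\eta))K(\gamma)n/L$.

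By Lemma 4 and (6), reaching $\delta n/L$ costs a further $O(\eta)K(\gamma)n/L$. By (2), the rest costs at most $\delta n/L+nH_ne^{c+c^2/n}/(c\lambda)$. Finally, $c^2/n\to0$ if $\lambda\le n$.

*Lower bound.* For later use we allow $1\le c\le2L$ at first. Put $M=\max\{L,c\}+1$ and $h(y)=Mv(y/n,c/M)$. Let $a=n/\ln^3n$ if $\lambda\le n$, and $a=\sqrt{Ln}$ otherwise. Let τ be the first time with $X_t\le a$.

We have $E(e^{uG})\le e^{c\varphi(x,u)}$, and the minimizing $u$ satisfies $uh(i)=M+c\varphi\ge1$. So the progress of a generation exceeds $s$ with probability at most $\lambda e^{c\varphi-us}\le e^{-1-u(s-h(i))}$. As $h$ is positive and concave, Lemma 1(ii) applies with $\kappa=1/a$. Its potential $g$ is concave on $[a,n]$, so $E(g(X_0))\ge(1-O(n^{-1/2}))g(n/2)$. This gives
$$E(\tau)\ge(1-O(\eta))\frac nM\int_{a/n}^{1/2}\frac{dx}{v(x,c/M)}.\tag{7}$$

For $c\le(1-\varepsilon)L$ we have $Mv(x,c/M)\le(1+1/(\varepsilon L))Lv(x,\gamma)$. Also $(a/n)\ln(en/a)=O(\eta)$. So (6) and (7) yield $E(\tau)\ge(1-O(\eta))K(\gamma)n/L$. If $\lambda\le n$, Lemma 5(c) adds the first term. □

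Since $K(\gamma)\sim\frac12\ln(1/\gamma)$ as $\gamma\to0$, constant $c\ge1$ gives back the formula of [GW17].

### 5.2 Minimizing the runtime

*Proof of Theorem 7.* We first exclude $c<1$ by a comparison argument (see [Wan26] for $\lambda=1$). Let $U(i)$ be the expected runtime from level $i$ with $c=1$. The level of an offspring is stochastically increasing in that of its parent, so $U$ is non-decreasing. For $c<1$, every non-empty set of bits is less likely to be the flipped set. The drift of $U$ is then below 1, so $T(c)>T(1)$. By continuity, a minimizer $c^*\ge1$ exists.

A mutation of a non-optimal point creates the optimum with probability at most $(c/n)(1-c/n)^{n-1}$. Hence
$$T(c)\ge\frac{ne^c}{2c\lambda}.\tag{8}$$
By (2), $T(1)\le2n\ln n$ for large $n$. So if $\lambda\le n$, then $c^*\le2\ln n$ and Lemma 5(c) applies to $c^*$. For bounded λ, comparing that lemma with (2) shows $e^{c^*}/c^*\to e$. Thus $c^*\to1$, and both claims follow.

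Passing to subsequences, we may now assume that $\lambda\to\infty$ and that all limits used below exist in $[0,\infty]$. Put
$$r=\frac\lambda{\ln n\ln\ln n},\qquad A=\frac{L\ln n}\lambda,\qquad R(c)=\frac LnT(c).$$
Theorem 9 reads $R(c)=(1\pm o(1))Ae^c/c+(1\pm O(\eta))K(c/L)$.

We claim that $\bar\gamma=\lim c^*/L$ is at most $\gamma^*$. Suppose not. Put $B=Ae^{c^*}/c^*$ if $\lambda\le n$, and $B=0$ otherwise. Theorem 9 gives $R(\gamma^*L)\le o(B)+K(\gamma^*)+o(1)$.

- If $\bar\gamma\le1$, then (7), Fatou's lemma and Lemma 5(c) give $R(c^*)\ge(1-o(1))B+K(\bar\gamma)-o(1)$.
- If $\bar\gamma>1$, then $R(c^*)\ge(1-o(1))B$ by Lemma 5(c), and $R(c^*)\to\infty$ by (8).

Both contradict optimality. Hence Theorem 9 applies to $c^*$.

By Lemma 8, multiplying the argument of $K$ by $s\ge1$ lowers $K$ by at most $O(\ln s)$. If $L=O(\ln\ln n)$, the error $\eta K(c/L)=O(\eta\ln L)$ is $o(1)$. We distinguish three cases.

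*Case 1: $r\to\bar r<\infty$.* Here $L=O(\ln\ln n)$ and $A\to1/\bar r\in(0,\infty]$. The inequality $R(c^*)\le R(1)$ shows that $c^*$ is bounded, and that $c^*\to1$ if $\bar r=0$. If $\bar r>0$, then for bounded $c\ge1$,
$$R(c)-K(1/L)=\frac{e^c}{\bar rc}-\frac12\ln c\pm o(1).$$
The limit function has its unique minimum at the solution of $(1-1/c)e^c=\bar r/2$. In both situations $c^*-c_0\to0$. The runtime formula follows from $K(c^*/L)\sim K(\gamma^\circ)\to\infty$ and $Ae^{c^*}/c^*=(1+o(1))eA+O(1)$.

*Case 2: $r\to\infty$ and $L=O(\ln\ln n)$.* Here $c^\circ=\gamma^\circ L\to\infty$, $r/2\le e^{c_0}\le r$ and $1/r\le A=O(1/r)$. So $R(c^\circ)=K(\gamma^\circ)\pm o(1)$. Fix $0<\varepsilon<1$.

If $c^*\le(1-\varepsilon)c^\circ$, Lemma 8 gives $R(c^*)\ge K((1-\varepsilon)\gamma^\circ)-o(1)\ge K(\gamma^\circ)+\Omega(1)$, a contradiction.

If $c^*\ge(1+\varepsilon)c^\circ$, then $c^\circ=c_0$ because $\bar\gamma\le\gamma^*$. Thus $Ae^{c^*}/c^*\ge e^{c^*-c_0}/(2c^*)=e^{\Omega(c^*)}$, whereas $K(c^*/L)\ge K(\gamma^\circ)-O(\ln c^*)$. This is again a contradiction.

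Hence $c^*\sim c^\circ$ and $R(c^*)\sim K(\gamma^\circ)$. As $A\to0$, both claims follow.

*Case 3: $L/\ln\ln n\to\infty$.* Here $\gamma^\circ=\gamma^*$ for large $n$, $A\to0$ and $R(\gamma^*L)\to K(\gamma^*)$. Since $R(c^*)\ge(1-o(1))K(c^*/L)$, we get $c^*/L\to\gamma^*$ and $R(c^*)\to K(\gamma^*)$. □

Dividing the runtimes in Theorems 7 and 6(iii) shows how much rate control can gain.

**Corollary 10** *Let $2\le\lambda=e^{o(n)}$. The ratio of the best static to the best adaptive runtime of the (1+λ) EA with standard bit mutation on OneMax is*

- *$1+o(1)$ if $\lambda=o(\ln n\ln\ln n/\ln\ln\ln n)$,*
- *$O(1)$ if $\lambda\ge(\ln n)^{1+\varepsilon}$ for a fixed $\varepsilon>0$,*
- *$K(\gamma^*)/\ln2\pm o(1)$, which is about 1.25, if $\lambda\ge(\ln n)^{1/(1-\gamma^*)}$.*

*Proof.* The ratio is asymptotic to $(eA+K(\gamma^\circ))/(eA+\ln2)$. In the first range, $K(\gamma^\circ)=O(\ln(2+L))=o(A)$. In the second, $\gamma^\circ=\Omega(1)$. In the third, $\gamma^\circ\to\gamma^*$ and $A\to0$. □

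## 6 Optimal Static Mutation Operators

We now minimize $T(D)$ over all distributions $D$. A minimizer exists because $T(D)=\sum_{t\ge0}\Pr(T>t)$ is lower semicontinuous in $D$.

### 6.1 Large populations

**Theorem 11** *Fix $\varepsilon>0$ and let $(\ln n)^{1+\varepsilon}\le\lambda\le n^{O(1)}$. Let $k$ be drawn from a minimizer $D^*$ of $T(D)$. For every fixed $0<x_0<1/2$,*
$$\Pr\bigl(k\le\sigma(x_0)\ln\lambda\bigr)\longrightarrow\mathrm{Ent}(x_0).$$
*The limit law of $k/\ln\lambda$ therefore exceeds $y$ with probability asymptotic to $1/(4y\ln2)$ as $y\to\infty$.*

The proof of Theorem 6 suggests why this should hold. An optimal run spends about a fraction $\mathrm{Ent}(x_0)$ of its time below level $x_0n$, where the useful strengths are below $\sigma(x_0)L$. So the best operator gives each range of strengths the share of time during which that range is useful, as in proportional betting [Kel56].

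The shape of $D$ affects the runtime only at order $n/L^2$. To reach this accuracy, we follow the approach of [GW18] and replace the runtime by a sum of inverse drifts. In this subsection, λ is as in Theorem 11. Put
$$a=\lceil n/L^3\rceil,\qquad b=\lfloor n/2\rfloor-a,\qquad I(D)=\sum_{i=a+1}^b\frac1{\Delta(i)}.$$
Call $D$ *rich* if $D(k)\ge D_{\rm fast}(k)/(2L^2)$ for all $k$. We need two helper lemmas.

**Lemma 12** *The following hold uniformly for rich $D$ and $a\le i\le b$.*

*(i) We have $\pi_i(d)\le e^{-\theta d}$ for all $d\ge1$, and $\pi_i(d)\ge L^{-O(1)}e^{-\theta d}$ for $1\le d\le2L/\theta$. Moreover, $\Delta(i)=(1\pm o(1))L/\theta$.*

*(ii) The sums $\sum_{d\ge1}\pi_i(d)F'(\pi_i(d))$ and $\sum_{d\ge1}\pi_i(d)^2|F''(\pi_i(d))|$ are $O(1+1/\theta)$.*

*(iii) $T(D)\le I(D)+o(n/L^2)$.*

*In addition, $I(D^*)\le T(D^*)+O(1)=O(n/L)$.*

*Proof.* (i) The upper bound is Lemma 2(ii). On these levels $4L^{-3}\le2(1-2x)\le\theta\le3\ln L$. So the rate in Lemma 3(ii) has $c=O(L^7)$, and a rich operator uses it with probability $L^{-O(1)}$. This gives the lower bound. Inserting both bounds into (1) yields $\Delta(i)=(L\pm O(\ln L))/\theta\pm O(1)$.

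(ii) For $z\ge k/2$ in the support of $Z$,
$$\frac{\Pr_k(Z=z+1)}{\Pr_k(Z=z)}=\frac{i-z}{n-i-k+z+1}\cdot\frac{k-z}{z+1}\le e^{-\theta}.\tag{9}$$
Since $i<n/2$, the smallest value of $Z$ is at most $k/2$. Hence $\pi_i(d+2)\le e^{-\theta}\pi_i(d)$ for $d\ge1$. The terms of both sums are $O(\min\{\lambda\pi_i(d),1/(\lambda\pi_i(d))\})$, and summing geometric series gives the claim.

(iii) Apply variable drift, using $1/\Delta(i)\le1+n/(\lambda D(1)i)$ outside $(a,b]$. These levels contribute $O(a+nL^2\ln n/\lambda)=o(n/L^2)$ in expectation.

For the last statement, use $D^*$ and the potential
$$g(y)=\sum_{a<i\le\min\{b,\,y+a\}}\frac1{\Delta(i)}.$$
With probability at least $1-1/n$ we have $|X_0-n/2|\le a/4$, and then $g(X_0)=I(D^*)$. A step of length $J\le a$ from level $y$ removes at most $J$ terms. All have $i>y$, so $g$ falls by at most $J/\Delta(y)$. By Lemma 2(iii), a longer step has probability at most $\lambda e^{-a^2/(8n)}\le n^{-3}$. Additive drift gives
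$$T(D^*)\ge\frac{(1-1/n)I(D^*)}{1+I(D^*)/n^3}.$$
Since $T(D^*)=O(n/L)$ by Theorem 6(ii), the statement follows. □

For a set $S$ of strengths, define
$$\Gamma_S(i)=\sum_{d\ge1}F'(\pi_i(d))\Pr(G\ge d,\ k\in S).$$
This is the rate at which the drift grows when the weights in $S$ are scaled up. Write $\Gamma(i)$ when $S$ contains all strengths.

**Lemma 13** *Fix $\delta>0$. Uniformly for rich $D$ and $\delta\le x\le1/2-\delta$:*

*(i) If $S$ contains no $k$ with $|k-\sigma L|\le L^{2/3}$, then $\Gamma_S(i)=o(1)$.*

*(ii) $\displaystyle\Delta(i)-\Delta(i-1)=(\Gamma(i)\pm o(1))\frac{L}{nx(1-x)\theta}$.*

*Proof.* Call $d$ *typical* if $|\theta d-L|\le\sqrt L$, and call $k$ *typical* if $|k-\sigma L|\le L^{2/3}$. By Lemma 12, $\Gamma(i)=O(1)$, and the atypical $d$ contribute $o(1)$ to it.

Let $d$ be typical and $k$ atypical. Then $|d-(1-2x)k|=\Omega(|k-\sigma L|)$. The quadratic term in Lemma 2(ii) is $\Omega(L^{1/3})$ if $k\le2\sigma L$, and $\Omega(k)$ otherwise. So, uniformly in $k$,
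$$k\Pr\nolimits_k(G\ge d)\le e^{-\theta d-\Omega(L^{1/3})}=o(\pi_i(d)).\tag{10}$$
This proves (i).

For (ii), put $z_k=\lceil(k+d)/2\rceil$ and turn a uniformly random one-bit of the parent into a zero. This destroys the event $G\ge d$ exactly if $Z=z_k$ and the chosen bit is among those flipped. Therefore
$$\pi_i(d)-\pi_{i-1}(d)=\sum_kD(k)\frac{z_k}i\Pr\nolimits_k(Z=z_k).\tag{11}$$
Lemma 2(ii) gives $k\Pr_k(G\ge d)=O(de^{-\theta d})$ for all $k$ and $d\ge1$. So (11) is always $O(de^{-\theta d}/n)$.

For typical $d$ and $k$, we have $z_k\sim(1-x)\sigma L$ and $k-z_k\sim x\sigma L$. For each fixed $j\ge0$, the ratio (9) at $z=z_k+j$ is therefore $e^{-2\theta}\pm o(1)$. For all $j\ge0$ it is at most $e^{-\theta}$. Consequently
$$\frac{\Pr_k(Z=z_k)}{\Pr_k(Z\ge z_k)}\sim1-e^{-2\theta}=\frac{1-2x}{(1-x)^2}.$$
Together with (10) and (11), this shows for typical $d$ that
$$\pi_i(d)-\pi_{i-1}(d)=(1\pm o(1))\,\pi_i(d)\frac L{nx(1-x)\theta}.\tag{12}$$

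Apply the mean value theorem to each term $F(\pi_i(d))-F(\pi_{i-1}(d))$ of $\Delta(i)-\Delta(i-1)$. There are three kinds of terms.

- For typical $d$, we have $\lambda(\pi_i(d)-\pi_{i-1}(d))=O(Le^{\sqrt L}/n)=o(1)$. So the derivative is $(1+o(1))F'(\pi_i(d))$, and (12) applies.
- For larger $d$, use $F'\le\lambda$. These terms sum to $O(Le^{-\sqrt L}/n)=o(1/n)$.
- For smaller $d$, Lemma 12(i) gives $\lambda\pi_{i-1}(d)\ge e^{\sqrt L/2}$. The derivative is then $o(1)$, and these terms also sum to $o(1/n)$.

Adding the three contributions proves (ii). □

*Proof of Theorem 11.* The operator $D=(1-L^{-2})D^*+L^{-2}D_{\rm fast}$ is rich. Since $F$ is concave, $I(D)\le I(D^*)/(1-L^{-2})$. By Lemma 12 and the optimality of $D^*$,
$$I(D)\le T(D^*)+o(n/L^2)\le I(D')+o(n/L^2)\quad\text{for all rich }D'.\tag{13}$$

Let $S=\{k:k\le\sigma(x_0)L\}$. For $|s|\le1/2$, consider the rich distribution
$$D_s(k)=D(k)\bigl(1+s(\mathbf 1_S(k)-D(S))\bigr),$$
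and put $\psi(s)=I(D_s)$. Each $\pi_i(d)$ is affine in $s$, and its slope is at most twice its value in absolute terms. By Lemma 12(i) and (ii), the first two derivatives of $1/\Delta(i)$ with respect to $s$ are $O((\theta+\theta^2)/L^2)$. As $\theta+\theta^2$ is integrable, $|\psi''|=O(n/L^2)$.

Apply Taylor's formula and (13) to arbitrarily small fixed $s$ of both signs. This gives $|\psi'(0)|=o(n/L^2)$, that is,
$$\sum_{i=a+1}^b\frac{\Gamma_S(i)-D(S)\Gamma(i)}{\Delta(i)^2}=\pm o(n/L^2).\tag{14}$$

Fix $0<x_1<x_2<1/2$. For $x_1\le x\le x_2$, Lemmas 12(i) and 13(ii) give
$$\frac{L^2}n\cdot\frac{\Gamma(i)}{\Delta(i)^2}=x(1-x)\theta^3\,\frac{\Delta(i)-\Delta(i-1)}L\pm o(1/n).$$
The monotone functions $\Delta(\lfloor xn\rfloor)/L$ converge uniformly on $[x_1,x_2]$ to $1/\theta$, whose derivative is $1/(x(1-x)\theta^2)$. Hence the Stieltjes sums converge:
$$\frac{L^2}n\sum_{x_1n\le i\le x_2n}\frac{\Gamma(i)}{\Delta(i)^2}\longrightarrow\int_{x_1}^{x_2}\theta(x)\,dx.$$

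Fix a small $\delta>0$. By Lemma 13(i), $\Gamma_S(i)=\Gamma(i)-o(1)$ for $x\in[\delta,x_0-\delta]$, and $\Gamma_S(i)=o(1)$ for $x\in[x_0+\delta,1/2-\delta]$. The remaining levels contribute $O(\delta\ln^2(1/\delta))\,n/L^2$ to (14). Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$D(S)\longrightarrow\frac{\int_0^{x_0}\theta}{\int_0^{1/2}\theta}=\mathrm{Ent}(x_0).$$
Since $|D(S)-D^*(S)|\le L^{-2}$, the first claim follows. The second follows from $\sigma(1/2-w)\sim1/(8w^2)$ and $1-\mathrm{Ent}(1/2-w)\sim2w^2/\ln2$ as $w\to0$. □

### 6.2 Small populations

**Theorem 14** *(i) If $n\ge3$ and $\lambda^2>8nH_n/(n-2)$, then $D_1$ does not minimize $T(D)$.*

*(ii) Fix $\varepsilon>0$. If $n$ is large enough and $1\le\lambda\le(1-\varepsilon)\sqrt{8\ln n}$, then $D_1$ is the unique minimizer.*

The constant 8 comes from the following bound, which is the same for all strengths. Here $G_i$ denotes the gain on level $i$.

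**Lemma 15** *For all $1\le k\le n$, we have $\sum_{i=1}^n\Pr(X_0\ge i)E_k(G_i^+)\le(n+1)/8+\sqrt n+1$.*

*Proof.* Let $Q$ be a uniformly random $(k+1)$-subset of $\{0,\dots,n\}$, independent of $X_0$, and put $W_i=|Q\cap\{0,\dots,i\}|$. Given $i\in Q$, the variable $W_{i-1}$ is distributed as $Z$ on level $i$.

The function $f(z)=((z-(k+1)/2)^+)^2$ satisfies $(2z-k)^+\le f(z+1)-f(z)\le|2z-k|+1$. So
$$E(f(W_i))-E(f(W_{i-1}))\ge\frac{k+1}{n+1}E_k(G_i^+).$$
The sum in the lemma is thus at most $\frac{n+1}{k+1}E(f(W_{X_0}))$.

Mark the element 0, and mark every other element independently with probability $1/2$. Then $W_{X_0}$ is distributed as the number of marked elements of $Q$. If 0 were also marked with probability $1/2$, this number would be $\mathrm{Bin}(k+1,1/2)$, and $f$ would have mean $(k+1)/8$. Always marking 0 matters only if $0\in Q$, and adds at most $\frac{k+1}{n+1}(\sqrt k+1)$ to the mean. □

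*Proof of Theorem 14.* Under $D_1$, the expected runtime from level $i$ is $U(i)=\sum_{j=1}^i1/F(j/n)$. Write $D=(1-s)D_1+sD'$ with $D'(1)=0$, and assume $T(D)<\infty$. Under $D$, let $\nu(i)$ be the expected number of generations spent on level $i$, and let $\mu(i)$ be the drift of $U$ there. Since $\sum_i\nu(i)\mu(i)=E(U(X_0))$,
$$T(D)-T(D_1)=\sum_{i=1}^n\nu(i)(1-\mu(i)).\tag{15}$$

(i) Let $D'$ flip all $n$ bits. All increments of $U$ are at least 1, so
$$\mu(i)\ge\frac{F((1-s)x)}{F(x)}+F(s)(2i-n-1)^+.$$
As $s\to0$, we have $\nu(i)\to\Pr(X_0\ge i)/F(x)$. The inequality of arithmetic and geometric means gives
$$F(x)=x\sum_{j=0}^{\lambda-1}(1-x)^j\ge\lambda x(1-x)^{(\lambda-1)/2},$$
hence $xF'(x)/F(x)^2\le1/(\lambda x)$. Furthermore, $\sum_{i\le X_0}(2i-n-1)^+\ge((X_0-n/2)^+)^2-1/4$, and the right side has mean $(n-2)/8$. So (15) yields
$$\limsup_{s\to0}\frac{T(D)-T(D_1)}s\le\frac{nH_n}\lambda-\frac{\lambda(n-2)}8<0.$$

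(ii) Suppose that $T(D)\le T(D_1)$. By (2), $T(D)\le(1+o(1))n\ln n/\lambda$. Lemma 5(b), whose proof also covers $\lambda=1$, then shows that $s=o(1)$ and
$$\sum_{1\le i\le n/\ln^3n}\nu(i)\ge(1-o(1))\frac{n\ln n}\lambda.\tag{16}$$

Let $w_i=E((U(i)-U(i-G))^+)$, with the gain drawn under $D'$. Then
$$\mu(i)\le\frac{F((1-s)x)}{F(x)}+\lambda sw_i,\qquad w_i\le E(G^+)+\frac n\lambda E\bigl((H_i-H_{i-G})^+\bigr).$$
For $x\le1/8$, (3) gives $E(G^+)=O(x^2)$ and $w_i\le E(G^+)+O(x/\lambda)$.

On the levels $i\le n/\ln^3n$ we therefore have $\lambda w_i=o(1)$. Also $1-F((1-s)x)/F(x)\ge s(1-x)^{\lambda-1}=(1-o(1))s$. By (16), these levels contribute at least $(1-o(1))\,s\,n\ln n/\lambda$ to (15).

On the other levels we use $1-\mu(i)\ge-\lambda sw_i$ and $\nu(i)\le\Pr(X_0\ge i)(1+2/(\lambda x))$. For $x\le3/5$,
$$\left(1+\frac2{\lambda x}\right)w_i\le(1+O(1/\lambda))E(G^+)+O(1/\lambda).$$
For $x\le1/8$ this follows from the estimates above. For $1/8<x\le3/5$, Lemma 2(iii) gives $\Pr(G>i/2)=e^{-\Omega(n)}$, and $H_i-H_{i-G}\le2G/i$ whenever $0\le G\le i/2$.

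The levels with $x>3/5$ are negligible because $\Pr(X_0\ge i)=e^{-\Omega(n)}$. Lemma 15 now gives $\sum_i\nu(i)w_i\le n/8+O(n/\lambda)$. Altogether,
$$T(D)-T(D_1)\ge sn\left((1-o(1))\frac{\ln n}\lambda-\frac\lambda8-O(1)\right).$$
The bracket is positive for large $n$, so $s=0$. □

### 6.3 Comparison with numerical results

Buzdalov and Doerr [BD21] computed the largest λ for which $D_1$ is optimal. Their values are already close to $\sqrt{8\ln n}$ for small $n$.

| $n$ | 8 | 11 | 16 | 23 | 32 | 64 | 91 | 100 |
|---|---|---|---|---|---|---|---|---|
| Threshold in [BD21] | 3 | 3 | 4 | 4 | 4 | 5 | 5 | 5 |
| $\sqrt{8\ln n}$ | 4.1 | 4.4 | 4.7 | 5.0 | 5.3 | 5.8 | 6.0 | 6.1 |

They also observed that the first further strength to receive positive probability is $n$ or $n-1$. The proof of Theorem 14 shows why flipping all bits can pay off. It helps only while the parent is above level $n/2$, which lasts about $\sqrt n$ generations, but each use saves about $\sqrt n$ generations.

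## Conclusions

For all $2\le\lambda=e^{o(n)}$, we have determined the optimal static mutation rate of the (1+λ) EA on OneMax up to a factor $1\pm o(1)$. We have done the same for the best runtimes achievable with static rates, adaptive rates and arbitrary unary unbiased variation. A static mixture of one-bit flips and fast mutation is asymptotically as good as any adaptive unary unbiased algorithm.

The best static operator flips a single bit up to about $\sqrt{8\ln n}$ offspring. From $(\ln n)^{1+\varepsilon}$ to polynomially many offspring, its rescaled strength approaches a law with a power-law tail of exponent 2. Its shape between these two ranges and for superpolynomial λ remains open. Several of our error terms decay slowly, so numerical methods such as those of [GW18, BD21] are still needed for precise values at small $n$.
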